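# Zipf's Law for Byte-Pair Encoding, and Why It Starts at Rank $d^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rajaraman, Jiao and Ramchandran (2024) explain the performance of the LZW tokenizer on Markov data by a *heavy-hitting* property: with a dictionary of size $d$, it emits only strings of probability at most $d^{-\beta}$, with $\beta$ close to $1$. We ask for the corresponding exponent of byte-pair encoding (BPE) and show that it is $1/4$. More precisely, train standard BPE, in the limit of infinite data, on any finite-order Markov source with positive transition probabilities. After $d$ merges, the $r$-th most frequent token has probability $d^{o(1)}/(r+d^{1/4})$, uniformly for $r\le d^{1-\gamma}$ and any fixed $\gamma>0$. BPE therefore produces a Zipf–Mandelbrot law whose exponents do not depend on the source, even on fair coin flips. As a consequence, its Rényi efficiency tends to $1/4$ at every order above one, and to $1$ at every order below one.

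## 1 Introduction

A tokenizer determines how often a language model sees each entry of its dictionary. This unigram distribution governs which embeddings are well trained, and it underlies intrinsic metrics such as the Rényi efficiency (Zouhar et al., 2023). It is also central to the theory of Rajaraman et al. (2024), who show that tokenization lets unigram models approach the optimal cross-entropy on Markov sources.

For the LZW tokenizer, their analysis essentially determines this distribution. With high probability the dictionary is $\beta$-heavy-hitting for any fixed $\beta<1$, so the distribution is flat up to factors $d^{o(1)}$. For BPE they point to short tokens as an obstacle, and analyze a modified algorithm instead. This suggests a question about the unmodified one: *how heavy-hitting is BPE, and what distribution do its tokens follow?*

We give the following answers, for every Markov source with positive transition probabilities.

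1. After $d$ merges, no token has probability larger than $O(d^{-1/4}\log^{5/2}d)$.
2. The exponent $1/4$ is attained on every such source. Up to factors $d^{o(1)}$, the distribution is flat on the first $d^{1/4}$ ranks and follows Zipf's law with exponent one beyond them.
3. Emitted tokens that violate the $\beta$-heavy-hitting condition are polynomially rare when $\beta<1/4$, and are not when $\beta>1/4$.

The main difficulty is the second statement. Each merge changes the statistics that select all later merges, and we have no description of the resulting list. We must nevertheless show that BPE creates tokens at every scale, and that some of them survive as long as the first statement permits.

### 1.1 Related Work

Power laws in random text go back to Mandelbrot (1953) and Miller (1957); Bochkarev and Lerner (2012) treat Markov sources. In those models a space symbol delimits the words, and the exponent depends on the source.

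He et al. (2025) and Berman and Stapleton (2026) observe empirically that BPE drives token frequencies toward Zipf's law. The closest work to ours is Avalos and Can (2026), who also study BPE on Markov data in the infinite-data limit. Using a renormalization group equation, a closure assumption and an empirical ansatz, they predict a universal Zipf exponent for tokens whose frequency is near that of the current merge. Theorem 3.1 proves Zipf's law at the level of exponents without these assumptions. It also locates the rank where the law stops, which to our knowledge had not been predicted.

Rigorous analyses of BPE have mostly concerned compression (Navarro and Russo, 2008; Gańczorz, 2018) or approximation ratios (Kozma and Voderholzer, 2024). Grassberger (2002) and Benedetto et al. (2006) show that pair substitutions preserve the Markov property; equation (4) below is a form of this fact. Lemma A.1 is also known (Berglund and van der Merwe, 2023; Vieira et al., 2025). We borrow the counting of increasing chains from the analysis of local greedy algorithms (Nguyen and Onak, 2008). Closing a random sequence into a cycle is a familiar device in the study of monotone runs (cf. Trotter and Winkler, 1998).

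**Notation.** Logarithms are natural. The constants $c,C>0$ may change from line to line. Constants and asymptotic notation may depend on the source and on parameters declared fixed, but never on how BPE breaks ties.

## 2 Formulation

### 2.1 Data generating process

**Assumption 2.1.** The text $X=(X_i)_{i\in\mathbb Z}$ is a stationary Markov process of finite order $k$ on a finite alphabet $\mathcal A$ with $|\mathcal A|\ge2$. Every transition probability is at least $\delta>0$.

This is the assumption of Rajaraman et al. (2024). Let $H>0$ be the entropy rate and $P(w)$ the stationary probability of a word $w$. We call $\iota(w)=\log(1/P(w))$ the *weight* of $w$.

### 2.2 The BPE tokenizer

A *parse* divides a text into pieces, whose endpoints are called *cuts*. A *merge* $(u,v)$ joins every piece $u$ to an immediately following piece $v$. If $u=v$, each maximal run of copies of $u$ is paired off from its left end.

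Let $\mathsf{enc}_j$ be the parse obtained from single characters by applying the first $j$ merges in order. It is defined on infinite texts as long as all runs are finite, which holds almost surely for $X$. A sequence of words is *valid at step $j$* if it equals $\mathsf{enc}_j$ of its concatenation. A *token* is a word that is valid on its own.

The *frequency* $F_j(t_1,\dots,t_n)$ is the probability that $t_1,\dots,t_n$ occur as consecutive pieces of $\mathsf{enc}_j(X)$, starting at a given position.

**Definition 2.2 (BPE).** The $j$-th merge is any pair $(u,v)$ that maximizes $F_{j-1}(u,v)$. The maximum is denoted $f_j$.

This is the usual algorithm, without pre-tokenization, with empirical pair frequencies replaced by their limits. Let $Q_d(1)\ge Q_d(2)\ge\cdots$ be the token frequencies $F_d(t)$, normalized to sum to one. They form the maximum likelihood unigram model after $d$ merges.

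We measure progress by merge frequency. *Time $s$* refers to the step $j(s)=\#\{j:f_j\ge e^{-s}\}$.

## 3 The unigram distribution under BPE

**Theorem 3.1.** Under Assumption 2.1, $f_d=d^{-1+o(1)}$. For every fixed $\gamma>0$, uniformly over $1\le r\le d^{1-\gamma}$,
$$Q_d(r)=\frac{d^{o(1)}}{r+d^{1/4}}.$$

**Key insight.** The following heuristic explains both exponents. Suppose that every adjacent pair $(u,v)$ had frequency about $P(uv)$. It would then merge at time $\iota(u)+\iota(v)$, so BPE would always join the lightest adjacent pair. There are about $e^\ell$ words of weight $\ell$, each of probability $e^{-\ell}$. Zipf's law should therefore hold across the range of weights that remain in use.

Now consider a token $y$ of weight $\ell$. Its right neighbor can absorb only pieces of weight at most $\ell$, since otherwise it would join $y$ first. Write this neighbor as $t\,b\,b'$, where $b$ and $b'$ were absorbed last. As $b$ joined $t$ before it could join any part of $b'$, we also have $\iota(t)\le\iota(b')\le\ell$. So the neighbor weighs at most $3\ell$, and $y$ is merged by time $4\ell$. At time $s\approx\log d$, the weights in use should lie between $s/4$ and $s$.

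In reality, a pair may be much rarer than $P(uv)$, because it survives only in special contexts. The next two theorems hold for the actual algorithm and together imply Theorem 3.1.

### 3.1 No token is too frequent

**Theorem 3.2.** Under Assumption 2.1, $Q_d(1)\le C\,d^{-1/4}\log^{5/2}d$ for all $d\ge2$.

The proof, in Appendix B, replaces each comparison of weights above by a bound on the number of possible tokens.

### 3.2 Long-lived tokens exist at every weight

**Theorem 3.3.** Under Assumption 2.1, fix $\varepsilon\in(0,1/10)$. For every sufficiently large $\ell$ there is a set $Y$ of tokens such that:

1. each $y\in Y$ satisfies $|\iota(y)-\ell|\le\varepsilon\ell$ and is created by time $(1+\varepsilon)\ell$;
2. at time $(4-\varepsilon)\ell$, the total frequency of $Y$ is at least $e^{-\varepsilon\ell}$.

The proof is in Appendix C. We first run the merge list on a random cyclic word, whose length we are free to choose. We then unroll such cycles by a reversible random walk. Reversibility lets us block the influence of the surrounding text at subexponential cost. This yields tokens of a prescribed total weight that can be rearranged freely. From them we assemble a pattern in which one token lives for almost four times its weight.

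## 4 Additional theoretical results

**Corollary 4.1 (Heavy-hitting threshold).** Fix $\beta\in(0,1)$. After $d$ merges, the fraction of emitted tokens $t$ with $P(t)>d^{-\beta}$ is at most $d^{\beta-1/4+o(1)}$ if $\beta<1/4$, and is $d^{-o(1)}$ if $\beta>1/4$.

Similarly, by Theorem 3.2, the characters and the first $d^\beta$ learned tokens together make up a polynomially small part of the output when $\beta<1/4$. Tokens that were frequent when learned thus fall out of use. Such intermediate tokens have been observed in practice (Land and Bartolo, 2024).

**Corollary 4.2 (Rényi efficiency).** Let $H_\alpha$ be the Rényi entropy of order $\alpha$. Then
$$\lim_{d\to\infty}\frac{H_\alpha(Q_d)}{\log d}=\begin{cases}1,&0\le\alpha<1,\\ 1/4,&1<\alpha\le\infty.\end{cases}$$

**Interpretation.** For LZW, the heavy-hitting property gives the limit $1$ at every order. At orders above one, this metric therefore separates the two algorithms by a factor of four, whatever the source. Both corollaries are proved in Appendix D.

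## 5 Open Questions

Our results concern exponents in the infinite-data limit. We do not quantify the $d^{o(1)}$ factor in the lower bound, or the amount of training data needed to observe the law. Corollary 4.2 also leaves out the Shannon entropy, which depends on this finer information.

**Conjecture 1.** The factor $d^{o(1)}$ in Theorem 3.1 lies between $\log^{-C}d$ and $\log^{C}d$ at all ranks $d^{1/4+\gamma}\le r\le d^{1-\gamma}$, where $C$ depends on $\gamma$ and the source.

# Appendix

## A Basic properties of BPE

Given any two pasts, the conditional laws of the future differ by a factor of at most $\delta^{-k}$. Hence events $E,E'$ determined by opposite sides of a position satisfy
$$c\Pr(E)\Pr(E')\le\Pr(E\cap E')\le C\Pr(E)\Pr(E').\tag{1}$$
Each character has conditional probability in $[\delta,1-\delta]$, and the probabilities of the words of a given length sum to one. Therefore
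$$\iota(uv)=\iota(u)+\iota(v)+O(1),\qquad \delta|w|\le\iota(w)\le|w|\log(1/\delta),\tag{2}$$
$$\sum_{w:\,\iota(w)\le s}P(w)\le s/\delta,\qquad \#\{w:\iota(w)\le s\}\le se^s/\delta.\tag{3}$$

**Lemma A.1.** (a) A segment or half-line delimited by cuts that are present at step $j$ evolves up to step $j$ exactly as it would in isolation. (b) A sequence of tokens is valid if and only if its consecutive pairs are valid.

*Proof.* The merge $(u,v)$ removes a cut exactly when the pieces beside it are $u$ and $v$, and the left piece is not joined to its own left neighbor by this merge. The pairing therefore restarts at every surviving cut. Induction on steps gives (a), and with it the forward direction of (b).

Conversely, consider the first step that removes a boundary between consecutive terms $t,t'$. If this merge has $u=v$, take the leftmost such boundary in its run. Until this step, $t$ and $t'$ have evolved as in isolation, and what precedes $t$ does not affect the fate of its last piece. So the same cut is removed from the word $tt'$, and $(t,t')$ is not valid. ∎

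By (a), a token is created at a unique step, from a unique pair. Its frequency never increases afterwards. The weight of a pair means the weight of its concatenation.

**Lemma A.2.** The sequence $f_j$ is nonincreasing, and $0<f_j\le2/j$. At any time $s\ge\log(1/\delta)$:

- (a) every token has weight at most $s$;
- (b) for $g\ge0$, the pairs of weight at most $s-g$ have total frequency at most $se^{-g}/\delta$;
- (c) the total frequency of all tokens lies between $\delta/s$ and $C/s$.

*Proof.* All occurrences of a pair at step $j$ come from one pair at step $j-1$, so $f_{j+1}\le f_j$. Merge $j$ removes at least $f_j/2$ cuts per character, so $\sum_j f_j\le2$. Positivity holds because the dictionary is finite.

The token $t$ created at step $j$ has $P(t)\ge f_j$, which gives (a). At time $s$, each valid pair has frequency below $e^{-s}$ and is determined by its concatenation, so (3) gives (b). The lower bound in (c) follows from (a) and (2). For the upper bound, apply (b) with $g=s/2$, and note that the remaining pairs have length at least $cs$. ∎

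Let $\lambda_j(t)$ be the probability that the last token of $\mathsf{enc}_j(X_{\le0})$, followed by $t$, forms a valid pair. Let $\rho_j(t)$ be the probability that $t$, followed by the first token of $\mathsf{enc}_j(X_{\ge1})$, forms a valid pair. By Lemma A.1 and (1), every valid sequence satisfies
$$F_j(t_1,\dots,t_n)=\Theta\big(\lambda_j(t_1)\,P(t_1\cdots t_n)\,\rho_j(t_n)\big).\tag{4}$$

Let $G_j(b)\le P(b)$ be the probability that $\mathsf{enc}_j(X_{\ge1})$ begins with the token $b$. In the same way, $G_j(b)=\Theta(P(b)\rho_j(b))$. Thus every valid pair satisfies
$$c\,F_j(t)\,G_j(b)\le F_j(t,b)\le C\,P(t)\,G_j(b).\tag{5}$$

## B Analysis of the most frequent token: Proof of Theorem 3.2

We may assume that $d$ is large. Put $s=\log(1/f_{d+1})\ge\log(d/2)$, so that $d\le j(s)$. Fix a token $y$ with $\varphi=F_d(y)>0$.

For an occurrence of $y$ in $\mathsf{enc}_d(X)$, its *neighbor at step $i\le d$* is the piece of $\mathsf{enc}_i(X)$ that starts where this occurrence ends. The neighbor changes only by absorbing a piece on its right. Let $E_i(t)$ be the frequency of the occurrences whose neighbor at step $i$ is $t$. They all exhibit the same adjacent pair at step $i$, so $E_i(t)\le f_{i+1}$.

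**Exceptional occurrences.** Set $\kappa=\delta\varphi/(2s)$. Call an occurrence *exceptional* if, at some step $i$, its neighbor $t$ satisfies $E_i(t)<\kappa P(t)$.

Once $t$ has been created, the set of occurrences with neighbor $t$ only shrinks. All occurrences that are exceptional through $t$ are therefore counted at the first such step, and have frequency less than $\kappa P(t)$. By (3), the exceptional occurrences have total frequency at most $\varphi/2$. We discard them.

**The absorbed pieces.** Suppose the neighbor $t$ of a remaining occurrence absorbs $b$ at step $i+1$. By (5),
$$\kappa P(t)\le E_i(t)\le f_{i+1}=F_i(t,b)\le C\,P(t)\,G_i(b).$$
Consequently
$$P(b)\ge G_i(b)\ge\theta,\qquad\text{where }\theta=c\varphi/s.\tag{6}$$
By (3), there are $O(s/\theta)$ possibilities for $b$.

**The final neighbor.** Let $z$ be the neighbor at step $d$. If it resulted from at most one absorption, it takes $O(s/\theta)$ values. Otherwise $z=t\,b\,b'$, where $t$ absorbed $b$ at step $i+1$, and $tb$ absorbed $b'$ at a later step $i'+1$.

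At step $i$, the piece $b$ is followed by the first piece $b''$ of $b'$. Lemma A.1(a) and (6) give $G_i(b'')\ge G_{i'}(b')\ge\theta$. By (5),
$$f_{i+1}\ge F_i(b,b'')\ge c\,\theta\,F_i(b).$$
The merge $(t,b)$ lowers the frequency of $b$ by at least $f_{i+1}$, including when $t=b$. So it multiplies that frequency by at most $1-c\theta$. On the other hand, $F_i(b)\ge f_{i+1}\ge e^{-s}$. For a given $b$ there are thus $O(s/\theta)$ such merges, and hence $O(s/\theta)$ choices of $t$.

Altogether $z$ takes $O((s/\theta)^3)$ values. Each pair $(y,z)$ has frequency at most $e^{-s}$, so
$$\varphi/2\le C\,(s^2/\varphi)^3e^{-s},\qquad\text{that is,}\qquad\varphi\le C s^{3/2}e^{-s/4}.$$
Normalizing by Lemma A.2(c) gives $Q_d(1)\le Cs^{5/2}e^{-s/4}$. This bound decreases for large $s$, and $s\ge\log(d/2)$. ∎

## C Analysis of long-lived tokens: Proof of Theorem 3.3

### C.1 Barriers

Fix a reference text $R$, a range of steps $(i,j]$ and a length $\Lambda$. For a closed interval $I$, let $D(I)$ be the set of steps in this range at which $R$ loses a cut in $I$.

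Consider intervals $I_1,\dots,I_n$ with disjoint interiors, each of length at least $4\Lambda$. They form a *barrier* if there are no steps $h_1<\dots<h_n$ with $h_r\in D(I_r)$ for every $r$.

**Lemma C.1.** Let the texts $R$ and $S$ coincide on $[p,q]$, and have the same cuts there at step $i$, including $p$ and $q$. Suppose that during steps $i$ to $j$, every token, and every run of equal pieces in $R$, has length at most $\Lambda$.

Suppose that $[p,p']$ contains a barrier listed from left to right, that $[q',q]$ contains one listed from right to left, and that $q'-p'>2\Lambda$. Then $R$ and $S$ have the same cuts in $[p',q']$ at step $j$.

*Proof.* We maintain two common cuts, the *fronts*, between which the parses agree. They start at $p$ and $q$. When a merge $(u,v)$ removes a front in either text, we move that front inward over one piece. There is one exception: if $u=v$, the left front moves over the entire run of copies of $u$ that follows it.

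While the fronts are more than $2\Lambda$ apart, the new fronts survive the merge in both texts, and the parses still agree between them. Each move has length at most $\Lambda$.

Call a move *marked* if, at that step, $R$ loses a cut in the closed interval traversed. In an unmarked move the front passes a single piece, and the piece of $S$ just behind the front absorbs it. Consecutive unmarked moves thus lie inside one token of $S$, and have total length at most $\Lambda$.

To cross an interval of length $4\Lambda$, a front must therefore make a marked move inside it. Successive moves occur at strictly increasing steps, so neither front can cross its barrier. ∎

We will use two ways of finding barriers.

**Lemma C.2.** (a) Let $D_1,\dots,D_n$ be exchangeable random sets of at most $m$ integers each. The probability that there exist $h_1<\dots<h_n$ with $h_r\in D_r$ is at most $m^n/n!$.

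(b) Divide a stationary reversible Markov chain into segments $I_1,Z_1,I_2,Z_2,\dots,I_n$. The windows $I_r$ have equally many states, and each $Z_r$ is a single state. Let $\psi_1,\dots,\psi_{n-1}$ be real functions of a window that are invariant under reversal. Then
$$\Pr\big(\psi_r(I_{r+1})\le\psi_r(I_r)\text{ for all }r<n\big)\ge(2n)^{-n}.$$

*Proof.* (a) Permute the sets at random. Each of the at most $m^n$ selections is strictly increasing in at most one of the $n!$ orders.

(b) Put $\eta=1/(2n)$. Let $g_r$ be the conditional probability, given $(I_r,Z_r)$, that the constraints with indices $r,\dots,n-1$ hold. Set $g_n=1$. We show by backward induction that
$$\Pr(g_r<\eta^{n-r})\le(n-r)\eta.$$

Condition on $Z_r$. By reversibility, $\psi_r(I_r)$ and $\psi_r(I_{r+1})$ are independent with a common distribution function $\Phi$. Let $\xi=\Pr(g_{r+1}<\eta^{n-r-1}\mid Z_r)$. The Markov property gives
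$$g_r\ge\eta^{n-r-1}\big(\Phi(\psi_r(I_r))-\xi\big).$$
The event $\Phi(\psi_r(I_r))<\xi+\eta$ has conditional probability at most $\xi+\eta$. Averaging over $Z_r$ completes the induction. Finally, $\mathbb E g_1\ge\eta^{n-1}/2\ge\eta^n$. ∎

### C.2 Tokens of a prescribed total weight

Let $N$ be a large integer, and put $x=NH$ and $j_1=j(3x/4)$. The *mass* of a set of tuples of words is the sum, over its tuples, of the product of the probabilities of the entries.

**Definition C.3.** A *seed* of order $M$ is a tuple $(A_1,\dots,A_M,B_1,\dots,B_M)$ of distinct tokens at step $j_1$, called its *members*, such that:

- all pairs $(A_i,B_l)$ and $(B_l,A_i)$ are valid at step $j_1$;
- $|\iota(A_i)+\iota(B_l)-x|\le2N^{2/3}$ for all $i,l$;
- every member $t$ has $\iota(t)\ge x/5$ and $\lambda_{j_1}(t),\rho_{j_1}(t)\ge\exp(-N/\sqrt{\log N})$.

**Lemma C.4.** For fixed $M$, the seeds of order $M$ have mass at least $e^{-o(N)}$.

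*Proof.* Put $j_0=j(\log^3N)$ and $\Lambda_0=\lceil\delta^{-1}\log^3N\rceil$. Tokens up to step $j_0$ have length at most $\Lambda_0$.

**Step 1: random cyclic words.** Let $w=X_1\cdots X_N$, and let $w^\infty$ be its two-sided periodic extension. We claim that the following hold with probability $1-o(1)$.

1. $|\iota(w)-x|\le N^{2/3}$.
2. Up to step $j_1$, every run of two or more equal pieces in $w^\infty$ has length at most $\Lambda_0$. In particular, its parse is defined and $N$-periodic.
3. Every factor of $w$ of length $\lceil\sqrt N\rceil$ contains barriers in both directions for the range $(0,j_0]$ and the length $\Lambda_0$, whatever text surrounds it.
4. At step $j_0$, the parse of $w^\infty$ has at most $N/\log^2N$ cuts per period.

Property 1 follows from Chebyshev's inequality, since $\iota(w)$ has mean $x+O(1)$ and variance $O(N)$.

By property 1 and Lemma A.2(a), the pieces of $w^\infty$ up to step $j_1$ are shorter than $N$. A run violating property 2 would thus give a word of length $\lfloor\Lambda_0/2\rfloor$ at two positions that differ modulo $N$. For given positions, this determines at least $\Lambda_0/4-1$ characters of $w$ from earlier ones. The total probability is at most $N^2(1-\delta)^{\Lambda_0/4-1}=o(1)$.

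For property 3, take $n=\lceil N^{1/4}\rceil$ consecutive blocks of length $6\Lambda_0$. Let $I_r$ be the central part of the $r$-th block, of length $4\Lambda_0$. Then $D(I_r)$ is contained in the set of creation steps of factors of that block. This set depends only on the block and has at most $36\Lambda_0^2$ elements. By (1) and Lemma C.2(a), the failure probability is at most $(C\Lambda_0^2)^n/n!$. A union bound over positions and directions gives property 3.

Given properties 2 and 3, apply Lemma C.1 to $w^\infty$ and $X$. At step $j_0$, their cuts in $[0,N]$ agree except within $O(\sqrt N)$ of the ends. By Lemma A.2(c), $X$ has $O(N/\log^3N)$ such cuts in expectation. Markov's inequality gives property 4.

**Step 2: a graph of arcs.** Take a word with these properties, and consider its cyclic parse at step $j_1$. All pieces weigh at most $3x/4$, so two of the cuts divide the cycle into arcs $A,B$ of weight at least $x/5$ each. Indeed, let $A$ be a piece of weight at least $x/4$ if there is one, and otherwise accumulate pieces until that weight is reached.

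A pair $(A,B)$ arises from at most $N$ words $w$, and $P(A)P(B)\ge cP(w)$. So these pairs have mass at least $c/N$.

If the cycle has at least three pieces, then by (2) some cyclically adjacent pair weighs at most $0.7x$. Hence each $(A,B)$ has at least one of the following types:

- (I) $A$ and $B$ are single tokens;
- (II) the parse of $AB$ contains an adjacent pair of weight at most $0.7x$;
- (III) the parse of $BA$ contains such a pair.

Keep one type that carries at least a third of the mass. View its pairs as the edges of a bipartite graph, with edge weights $P(A)P(B)$. Repeatedly delete any vertex whose neighbors have total probability below $N^{-3}$. This loses mass at most $2N^{-2}$, so mass at least $c/N$ remains.

Consider the stationary random walk on this weighted graph. It is reversible. Its probability of starting at a vertex $V$, and each of its transition probabilities into $V$, is at most $N^3P(V)$.

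**Step 3: unrolling.** Concatenate the arcs visited by the walk into a word $W$. By Lemma A.1, the boundaries between arcs survive to step $j_1$, and each arc evolves as in isolation.

Any two consecutive arcs form one of our cycles. So property 2 also holds for $W$: a longer run would either lie within two arcs, or cover a whole arc and part of the next.

Put $\Lambda=x/\delta$ and $b=\max\{2,\lceil4H/\delta\rceil\}$. A *window* consists of $2b$ consecutive arcs and has length $bN\ge4\Lambda$. For the range $(j_0,j_1]$, the set $D(I)$ of a window does not depend on the order of its arcs. By property 4, it has at most $m=\lceil2bN/\log^2N\rceil$ elements.

Let $\phi_r(I)$ be the $r$-th largest element of $D(I)$, or $0$ if there is none. Windows $I_1,\dots,I_{m+1}$ form a barrier whenever
$$\phi_{m+1-r}(I_{r+1})\le\phi_{m+1-r}(I_r)\qquad(1\le r\le m).\tag{7}$$
To see this, note that by induction the $r$-th term of an increasing selection is among the $m+1-r$ largest elements of $D(I_r)$. This is impossible for $r=m+1$.

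Let $W$ consist of $2m+5$ windows separated by single arcs. Leave the first, middle and last windows unconstrained. Impose (7) on the two remaining groups of $m+1$ windows, each read toward the middle. By Lemma C.2(b), with each $\psi_r$ either constant or of the form $\pm\phi_l$, these conditions hold with probability $e^{-O(m\log m)}$.

Suppose that such a word $W$ occurs in $X$, in any context. Apply Lemma C.1 first on $(0,j_0]$, using property 3 in the first and last arcs, and then on $(j_0,j_1]$, using (7). At step $j_1$, the parses of $X$ and $W$ agree on the middle window.

The walk has $O(m)$ steps, so each path has probability at most $N^{O(m)}P(W)$. At the cost of a factor $2N$, fix the side and the length of the first arc. Distinct paths then give distinct words of the same length. Hence $X$ contains such a word at a given position with probability at least
$$e^{-O(m\log N)}=e^{-O(N/\log N)}.\tag{8}$$

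**Step 4: extracting seeds.** The middle window contains both an $AB$ and a $BA$. If the type we kept were (II) or (III), then (8) would contradict Lemma A.2(b) with $s=3x/4$ and $g=x/20$. So the type is (I), and the edges $(A,B)$ have total frequency at least $e^{-O(N/\log N)}$ at step $j_1$.

By (3) and (4), the tokens that violate the bounds on $\lambda$ and $\rho$ in Definition C.3 have total frequency $O(N)\exp(-N/\sqrt{\log N})$. After deleting them, the edges still have total frequency, and hence mass, at least $e^{-o(N)}$.

Now $P/N$ is a probability measure on the words of length at most $N$. By two applications of Jensen's inequality, a bipartite graph of edge density $p$ contains labeled copies of $K_{M,M}$, with repetitions allowed, with density at least $p^{M^2}$. These tuples therefore have mass at least $e^{-o(N)}$. Those with a repeated entry have mass at most $N^{O(1)}e^{-x/5}$, and the others are seeds. ∎

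### C.3 From seeds to frequencies

Fix a constant $L$. In this subsection, all times are multiples of $x/8$ in $[3x/4,Lx]$.

Given a seed, consider words whose parse at step $j_1$ consists of at most $L$ distinct members. A family of such words is *free at time $s$* if they use disjoint sets of members, and the cut between any two of them, concatenated in either order, survives to time $s$.

A seed *exposes* a token or a pair at time $s$ if some sequence of distinct members, valid at step $j_1$, has the following property. Wherever this sequence occurs in $\mathsf{enc}_{j_1}(X)$, that token or pair occurs at time $s$, at a fixed position within it.

**Lemma C.5.** (a) There is a constant $K$, depending on $L$ but not on $M$ or $N$, with the following property. In any family of $K$ words that is free at time $s$, there is a word whose tokens and adjacent pairs at time $s$ are all exposed.

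(b) Suppose every seed in a set of mass $\mu$ exposes, at time $s$, some element of a set $\mathcal T$. Then $\mathcal T$ has total frequency at least $\mu e^{-o(N)}$ at that time.

*Proof.* (a) Concatenate the words in a uniformly random order. By Lemma A.1, each word evolves as in isolation up to time $s$. From step $j_1$ on, the pieces are distinct, since they consist of disjoint sets of members.

Take $\Lambda=Lx/\delta$. Members have length at least $cx$, so a window of a constant number $b$ of words has length at least $4\Lambda$. The sets $D(I)$ of the windows are exchangeable and have at most $bL$ elements.

Choose $n$ with $(bL)^n/n!<1/2$, and put $K=(2n+1)b$. By Lemma C.2(a), some order has barriers on both sides of the middle window. Lemma C.1 applies to that order.

(b) At the cost of a factor $O(N)$, fix the indices of the members in the exposing sequence and the position of the exposed element. Summing out the unused members costs at most $N^{2M}$. Distinct token sequences with equally many terms, starting at the same position, are disjoint events. By (4) and Definition C.3, each has probability at least $e^{-o(N)}$ times the product of the probabilities of its members. ∎

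Call a pair *overdue* at time $s$ if its weight is at most $s-x/10$. By Lemmas A.2(b) and C.5(b), the seeds that expose an overdue pair at one of our finitely many times have mass at most $e^{-x/10+o(N)}$. We discard them. By Lemmas C.4 and C.5(a), the remaining seeds have mass at least $e^{-o(N)}$ and satisfy:

> **(★)** In a family that is free at time $s$, fewer than $K$ words contain an overdue adjacent pair at that time.

The construction that follows is deterministic and applies to each remaining seed.

### C.4 Compatible tokens of many sizes

A word made of $h$ members $A_i$ and $h$ members $B_l$ has *size* $h$. Its weight is $hx+o(N)$. By Lemma A.2(a), it cannot be a token at time $(h-\frac12)x$.

**Lemma C.6.** Fix $a\ge1$, then $L$ sufficiently large, and then $n$. If $M$ and then $N$ are large enough, every remaining seed yields a family of tokens with the following properties:

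- it is free at time $(2a-\frac12)x$;
- it contains $n$ tokens of each size $a,\dots,2a-1$;
- each of its tokens of size $h$ is created by time $(h+\frac12)x$.

*Proof.* To *match* two sets $U,V$ of tokens over a range of times, go through the merges of that range in order. Whenever a merge joins, in either order, two distinct unmatched tokens $u\in U$ and $v\in V$, mark both as matched and record the product. The procedure has the following property.

> **(†)** If a merge in the range joins distinct $u\in U$ and $v\in V$ that are not matched to each other, then one of them was matched earlier.

**The case $a=1$.** Match the $A_i$ with the $B_l$ over $(3x/4,\,9x/8]$. Three alternating members weigh at least $6x/5-o(N)$, so they cannot form a token in this range.

Pair the unmatched members arbitrarily into words $AB$. These words are free at time $9x/8$, and each is an overdue pair. By (★), there are more than $M-K$ products. Keep those with the more common orientation, say $AB$.

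In a concatenation $AB\,A'B'$ of two products, (†) shows that one product forms before the merge $(B,A')$ can occur. Hence both form. The resulting pair has size $2$, so it is still valid at time $3x/2$.

**From $a$ to $a+1$.** Start with sufficiently large classes $T_a,\dots,T_{2a-1}$, indexed by size.

*First phase.* Match $T_a$ with itself over $((2a-\frac12)x,\,(2a+\frac12)x]$. Only pairs of size at most $2a$ can merge in this range. Pairing up the unmatched tokens gives a free family of overdue pairs, so by (★) at most $2K$ tokens are unmatched.

Let $T_{2a}$ be the earlier half of the products. Let $U$ consist of the tokens of $T_a$ not used in $T_{2a}$, and put $T'=T_{a+1}\cup\dots\cup T_{2a}$.

We claim that at the end of the range, each token of $T'$ forms a valid pair, in both orders, with each other token of $T'\cup U$. Their junction can be removed only while the pieces on both sides have size $a$. By (†) and the choice of the earlier half, a product in $T_{2a}$ forms at the junction before this can happen. The pair at the junction then has size at least $3a$ and cannot merge in the range.

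*Second phase.* Match $U$ with $T_{a+1}$ over $((2a+\frac12)x,\,(2a+\frac32)x]$. If $K$ tokens of each set were unmatched, they would give $K$ free overdue words $uv$, contrary to (★). So we may assume that there are at least $2n$ products.

Among the first $2n$ products, choose $n$ with the same orientation, and call this class $T_{2a+1}$. Remove from $T_{a+1}$ all tokens used in the first $2n$ products.

Consider a junction between two tokens of $T_{a+1}\cup\dots\cup T_{2a+1}$. Because the orientations agree, it never lies between two tokens of $U$, so it is present at the start of the range. It can be removed only while it separates a token of $U$ from a token of size $a+1$. By (†) and the choice of the earliest products, a product forms at the junction before this can happen. The pair at the junction then has size at least $3a+1>2a+1$.

The family is therefore free at time $(2a+\frac32)x$, as required. The bounds on creation times hold by construction. ∎

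### C.5 Proof of Theorem 3.3

Fix $a\ge4$ such that
$$\frac{4a+9/2}{a+3}>4-\varepsilon\qquad\text{and}\qquad\frac1{2(a+3)}<\varepsilon.$$
Take $L\ge20(a+1)$ large enough for Lemma C.6. This fixes $K$, and we then choose $M$ large enough. From the tokens of Lemma C.6, form $4K$ words of nine tokens each, using no token twice, with the sizes in the first row below.

| Time, in units of $x$ | Sizes of the pieces of a word |
|---|---|
| $2a-\frac12$ | $a+2,\ a,\ a,\ \mathbf{a+3},\ a,\ a,\ a+2,\ a+1,\ a+1$ |
| $2a+\frac12$ | $a+2,\ 2a,\ \mathbf{a+3},\ 2a,\ a+2,\ a+1,\ a+1$ |
| $2a+\frac52$ | $a+2,\ 2a,\ \mathbf{a+3},\ 2a,\ a+2,\ 2a+2$ |
| $3a+\frac52$ | $3a+2,\ \mathbf{a+3},\ 3a+2,\ 2a+2$ |

In the first three rows, the smallest adjacent sums are $2a$, $2a+2$ and $3a+2$, respectively. They are attained by disjoint pairs. Every other adjacent sum, including the one across a junction between words, is larger by at least one.

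Only the smallest pairs can therefore merge before the time of the next row, and the family stays free. By (★), fewer than $K$ words fail to complete these merges. We drop those words and continue.

At least $K$ words reach the last row. There every adjacent sum, including at junctions, is at least $4a+5$. So the family is free and unchanged at time $(4a+\frac92)x$. By Lemma C.5(a), the seed exposes at that time a token of size $a+3$, which was created by time $(a+\frac72)x$.

Let $Y$ be the set of these tokens over all remaining seeds. By Lemma C.5(b), $Y$ has total frequency at least $e^{-o(N)}$ at time $(4a+\frac92)x$.

Finally, take $N=\lfloor\ell/((a+3)H)\rfloor$, so that $(a+3)x=\ell-O(1)$. The frequency of a token does not increase after its creation, so both assertions follow for large $\ell$. ∎

## D Proofs of Theorem 3.1 and Corollaries 4.1 and 4.2

**Proof of Theorem 3.1.** The upper bound on $Q_d(r)$ follows from $Q_d(r)\le\min\{1/r,\,Q_d(1)\}$ and Theorem 3.2.

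For the lower bound, take $Y$ from Theorem 3.3. By (3), $|Y|\le C\ell e^{(1+\varepsilon)\ell}$. At time $(4-\varepsilon)\ell$, the tokens of $Y$ with frequency below $e^{-(1+3\varepsilon)\ell}$ therefore contribute less than $\frac12e^{-\varepsilon\ell}$. Each token of $Y$ has frequency at most $e^{-(1-\varepsilon)\ell}$. Hence, at every step between times $(1+\varepsilon)\ell$ and $(4-\varepsilon)\ell$,
$$\text{at least }e^{(1-3\varepsilon)\ell}\text{ tokens have frequency at least }e^{-(1+3\varepsilon)\ell}.\tag{9}$$

Put $s=\log(1/f_{d+1})\ge\log(d/2)$. Since $j(s-1)\le d\le j(s)$, statement (9) applies at step $d$ whenever
$$\frac{s}{4-\varepsilon}\le\ell\le\frac{s-1}{1+\varepsilon}.$$
There are only $d+|\mathcal A|$ tokens. Taking the largest such $\ell$ and letting $\varepsilon\to0$ gives $s=(1+o(1))\log d$. This proves the assertion about $f_d$.

Given $r\le d^{1-\gamma}$, take
$$\ell=\max\Big\{\frac{s}{4-\varepsilon},\ \frac{\log r}{1-3\varepsilon}\Big\}.$$
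This value is admissible when $\varepsilon$ is small in terms of $\gamma$. Normalization only increases frequencies, so (9) gives
$$Q_d(r)\ge\frac{d^{-O(\varepsilon)}}{\max\{r,\,d^{1/4}\}}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

**Proof of Corollary 4.1.** By (3), at most $d^{\beta+o(1)}$ words have probability above $d^{-\beta}$. Theorem 3.2 then gives the first assertion. For $\beta>1/4$, apply Theorem 3.3 with $\ell=s/(4-\varepsilon)$, where $s$ is as above. For small $\varepsilon$, every token of $Y$ has probability above $d^{-\beta}$. The total frequency of $Y$ at step $d$ is at least $d^{-\varepsilon}$, and $\varepsilon$ is arbitrary. ∎

**Proof of Corollary 4.2.** For $1<\alpha<\infty$, the first $d^{1/4}$ ranks and Theorem 3.2 give
$$d^{(1-\alpha)/4-o(1)}\le\sum_rQ_d(r)^\alpha\le Q_d(1)^{\alpha-1}\le d^{(1-\alpha)/4+o(1)}.$$
The case $\alpha=\infty$ is Theorem 3.1 with $r=1$. For $\alpha<1$, the first $d^{1-\gamma}$ ranks give $H_\alpha(Q_d)\ge(1-\gamma-o(1))\log d$ for every $\gamma>0$. The matching upper bound is $H_\alpha(Q_d)\le\log(d+|\mathcal A|)$. ∎
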